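# CONTINUITY OF THE OPTIMAL VALUE FUNCTION UNDER SMOOTH PERTURBATIONS: ONE FEASIBLE POINT IS UNIVERSAL

Claude

*Autonomous unpublished manuscript*

## Abstract

We start from any system of polynomial inequalities and equations with rational coefficients, a compact feasible set, and no more equations than unknowns. From it we construct a system of equations of degree at most four, in more unknowns, that has exactly one real solution. For every $2\le r\le\infty$, the new system remains feasible under all $C^r$-small perturbations if and only if the given one does.

It follows that no algorithm decides whether a polynomial program with a single feasible point has a continuous optimal value under all perturbations. This holds for polynomial, analytic and $C^r$ perturbations, $r\ge2$, when the number of variables is part of the input. In particular, there is no weakest algorithmically verifiable constraint qualification for continuity. We also show, for each finite $r\ge2$, that continuity under $C^r$ perturbations does not imply continuity under $C^{r-1}$ perturbations, even with one feasible point.

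## 1. Introduction

Conditions under which the optimal value of a nonlinear program depends continuously on its data have long been sought. Evans and Gould [7] treated changes in the right-hand sides of inequality constraints, and Greenberg and Pierskalla [12] allowed more general perturbations. Gauvin and Tolle [11] brought in the Mangasarian-Fromovitz Constraint Qualification (MFCQ). Fiacco [8] and, without the abstract set, Gauvin and Dubeau [10] studied the problem

$$\min_x\ f(x,\varepsilon)\quad\text{s.t.}\quad g(x,\varepsilon)\ge0,\quad h(x,\varepsilon)=0,\quad x\in C\subseteq\mathbb R^n. \qquad P(\varepsilon)$$

They showed that, under a compactness assumption, MFCQ at one solution point suffices. Fiacco closed by calling for further qualifications, suited to more general constraint sets.

The constraint $x^3=0$ shows that MFCQ is not necessary, and later work has dealt with points where it fails; see, for example, Arutyunov and Izmailov [1]. The natural goal is a test on the unperturbed constraints at a solution point that is passed exactly when every smooth perturbation leaves the value continuous.

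For merely continuous perturbations of an isolated solution, such a test exists. The solution persists exactly when $h/|h|$ is not null-homotopic on a small sphere around it (Coffman and Lebl [6]), and null-homotopy of maps between spheres is decidable (Brown [4]). Simon and Titus [18] obtained $C^1$ estimates for vector fields, and Coffman and Lebl asked whether homotopy remains the only obstruction for smooth families. When the solution set is large, Franek and Krčál [9] proved that robust solvability under continuous perturbations is undecidable. One might therefore hope that the difficulty is global and disappears at an isolated point.

Our main result, Theorem 4.1, shows that this hope fails as soon as the perturbations are small in $C^2$. Every compact rational polynomial constraint system with no more equations than unknowns can be placed inside a single feasible point, without changing its stability in any class $C^r$, $r\ge2$. We deduce that the desired test cannot be algorithmic (Theorem 5.2), that no verifiable qualification is weakest (Corollary 5.3), and that each finite order of smoothness requires a different condition (Corollary 6.1).

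The result is a universality theorem in the spirit of Mnëv [16]. The idea of studying a cone through its lower-order deformations is familiar from algebraic geometry (Pinkham [17]). The encoding of Diophantine equations in Section 5 follows Čadek et al. [5], and the use of bundle lifting problems for this purpose occurs in Manin and Weinberger [15]. Korda [14] has recently proved the undecidability of a different local property, Lyapunov stability.

## 2. Motivation and Preliminaries

We write $R(\varepsilon)$ for the feasible region and $f^*(\varepsilon)$ for the optimal value, with $f^*(\varepsilon)=+\infty$ if $R(\varepsilon)$ is empty. A perturbation $h(x,\varepsilon)$ of $h=h(\cdot,0)$ is *of class $C^r$* if its $x$-derivatives up to order $r$ are jointly continuous. Polynomial and analytic perturbations are of class $C^\infty$.

We use two facts from real algebraic geometry [3]. First-order statements about the real field are decidable (Tarski). A positive semialgebraic function of $s>0$ exceeds some power $s^K$ for all small $s$.

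**Definition 2.1:** Let the smooth system $g\ge0$, $h=0$ have a compact feasible set, contained in the interior of a closed ball $B$. The system is *$C^r$-unstable* if there are $(g_\nu,h_\nu)\to(g,h)$ in $C^r(B)$ with no feasible point in $B$. Otherwise it is *$C^r$-stable*. A polynomial map $\varphi$ *destroys* the system if $g\ge0$, $h+\varepsilon\varphi=0$ is infeasible for every $\varepsilon>0$.

The perturbations may be multiplied by a fixed cutoff function equal to one near the feasible set. Hence the choice of $B$ is immaterial. In the unstable case we may take the perturbations compactly supported and the perturbed systems infeasible on the whole space.

Our programs will have the form

$$\min_x\ f(x,\varepsilon)\quad\text{s.t.}\quad h(x,\varepsilon)=0,\quad |x|\le1, \qquad P_h(\varepsilon)$$

where $f$ is any continuous function and the origin is the only zero of $h$.

**Lemma 2.2:** The optimal value of $P_h(\varepsilon)$ is continuous at $0$ for every perturbation of class $C^r$ if and only if the system $h=0$ is $C^r$-stable.

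*Proof:* If the system is stable, then $R(\varepsilon)$ is nonempty for small $\varepsilon$. By compactness it shrinks to the origin, so $f^*(\varepsilon)\to f(0,0)$. If the system is unstable, put $h(\cdot,\pm1/\nu)=h_\nu$ and interpolate linearly in $\varepsilon$. Then $f^*(1/\nu)=+\infty$. ∎

As in [8], we shall eliminate regular equations. Let $h=(h^1,h^2)$ depend on $(y,\eta)$. Suppose that, for $y$ near a compact set $Y$, we have $h^2(y,\eta(y))=0$ with $\eta(y)$ smooth and $D_\eta h^2$ invertible there. Let $h_\nu\to h$ in $C^r$, $r\ge1$, with $h_\nu$ zero-free. The implicit function theorem solves $h_\nu^2=0$ by maps $\eta_\nu\to\eta$ in $C^r$. Thus $h^1(y,\eta(y))$ is the $C^r$ limit near $Y$ of the zero-free maps $h^1_\nu(y,\eta_\nu(y))$. We call this argument *variable reduction*.

**Lemma 2.3:** A rational polynomial system with a compact feasible set can be converted, by an algorithm, into a system of rational quadratic equations whose first equation is $|y|^2-1=0$. The conversion preserves the number of unknowns minus the number of equations. It preserves $C^r$-stability and $C^r$-instability for each $r\ge1$. If a polynomial map destroys the given system, the same is true of the new one.

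*Proof:* We use three operations.

1. Replace each $g_i\ge0$ by $g_i-\eta_i^2=0$.
2. Introduce equations $\eta-y_iy_l=0$ and substitute $\eta$ for $y_iy_l$ in monomials, until all degrees are at most two.
3. Find a rational $\rho$ such that the feasible set lies in $|y|<\rho/2$, add the equation $\eta^2+|y|^2-\rho^2=0$, and rescale.

In each case, a perturbation that makes the old system infeasible does the same to the new one. For operations 2 and 3, the converse is variable reduction.

For operation 1, suppose the new system is unstable and fix $\delta>0$. Apply variable reduction with $\eta_i=\sqrt{g_i}$ on $Y=\{y\in B:g(y)\ge\delta\}$, and extend the resulting perturbations of $h$ by a cutoff. Together with $g-\delta$, they give systems that are infeasible in $B$. Now let $\delta\to0$. ∎

We next ask what a destabilizing perturbation looks like under magnification. Let $h=(h',h_p):\mathbb R^n\to\mathbb R^{p-1}\times\mathbb R$ be polynomial, with $h(0)=0$ and $Dh(0)=0$. Let $Q=(Q',Q_p)$ be its quadratic part. Translating the variables adds to $Q$ a linear term from the space

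$$\mathcal D=\{DQ(b):b\in\mathbb R^n\}.$$

Note that $DQ(b)x=DQ(x)b$.

**Definition 2.4:** A *test* for $h$ consists of a vector $d$, a row vector $\Lambda$ with last entry $1$, and a sign $\sigma$, such that:

(i) $Q(d)=0$, $DQ'(d)$ is onto, and $\Lambda DQ(d)=0$;

(ii) $h'(\tau d)=0$ and $\sigma h_p(\tau d)>0$ for all $\tau>0$.

**Lemma 2.5:** Suppose $b\mapsto DQ(b)$ is injective. Let $h_\nu\to h$ in $C^r$ on a ball about $0$, where $2\le r\le\infty$, and let each $h_\nu$ be zero-free there. Then, along a subsequence, there are $x_\nu\to0$ and $s_\nu\downarrow0$ with

$$s_\nu^{-2}h_\nu(x_\nu+s_\nu x)\longrightarrow Q(x)+Lx+c$$

in $C^r$ on compact sets, where $L\perp\mathcal D$ and $\|L\|+|c|^{1/2}=1$. Every test satisfies

$$\sigma\Lambda Ld\ge0,\qquad\text{and, if }L=0,\qquad\sigma\Lambda c\ge0. \tag{2.1}$$

*Proof:* The orthogonal projection of $Dh(x)$ on $\mathcal D$ is a local diffeomorphism of $x$ at $0$. Hence there are $x_\nu\to0$ with $Dh_\nu(x_\nu)\perp\mathcal D$. Put

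$$s_\nu=\|Dh_\nu(x_\nu)\|+|h_\nu(x_\nu)|^{1/2}>0 .$$

Taylor's formula gives

$$\Phi_{\nu,\tau}(x):=\tau^{-2}h_\nu(x_\nu+\tau x)=\tau^{-2}h_\nu(x_\nu)+\tau^{-1}Dh_\nu(x_\nu)x+Q(x)+O(\tau)+o(1), \tag{2.2}$$

with the errors measured in $C^r$ on compact sets. Taking $\tau=s_\nu$ and passing to a subsequence proves the first assertion.

Fix a test and a subspace on which $DQ'(d)$ is bijective. For every map $\Phi$ that is $C^1$-close to $Q$ near $d$, there is a unique small $\xi(\Phi)$ in this subspace at which the first $p-1$ components of $\Phi(d+\xi)$ vanish. It depends continuously on $\Phi$, and $\xi(\Phi)=O(|\Phi(d)|)$.

By (2.2), this applies to $\Phi_{\nu,\tau}$ for $Ks_\nu\le\tau\le\tau_0$, provided $K$ and $\nu$ are large and $\tau_0$ is small. The last component of $\Phi_{\nu,\tau}(d+\xi)$ is continuous in $\tau$ and never vanishes. At $\tau=\tau_0$ it tends to $\tau_0^{-2}h_p(\tau_0d)$. It therefore has sign $\sigma$ on the whole interval.

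Put $\tau=\theta s_\nu$ with $\theta\ge K$, and let $\nu\to\infty$. We obtain

$$\sigma\Lambda\big[Q(d+\xi)+\theta^{-1}L(d+\xi)+\theta^{-2}c\big]\ge0,\qquad \xi=O(\theta^{-1}\|L\|+\theta^{-2}).$$

Since $\Lambda Q(d+\xi)=\Lambda Q(\xi)=O(|\xi|^2)$, letting $\theta\to\infty$ gives (2.1). ∎

The lemma supplies a second order constraint qualification: if no normalized pair $(L,c)$ satisfies (2.1) for all tests, then the solution persists under $C^2$ perturbations. We shall construct $h$ with so many tests that only one pair can survive, and the given system will appear in the magnified equations for that pair.

## 3. Rigidity Properties of $T(z)$ and $G(u)$

The variables of $h$ will be $x=(z,u)$, with $z\in\mathbb R^V$. Its quadratic part will be

$$Q(z,u)=\big((z_i^2-z_*^2)_{i\ne*},\ G(u)-T(z)\big), \tag{3.1}$$

where $*\in V$ is a fixed index and $G$, $T$ are homogeneous quadratic maps. The first equations confine $z$ to the rays through the vertices of the cube $\{\pm1\}^V$. Each vertex then poses an equation $G(u)=T(z)$.

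We first show that the cube can pose any finite list of right-hand sides while admitting no deformation of its own.

**Lemma 3.1:** Let $T_0,\dots,T_J$ be rational vectors. For $1\le j\le J$, let $\lambda_j$ be a rational row vector with last entry $1$ and $\lambda_jT_j=0$. One can construct a set $V$ divided into blocks, disjoint sets $Z_0,\dots,Z_J\subset\{\pm1\}^V$, a rational homogeneous quadratic map $T^0$, and a rational quadratic form $q_*$ with the following properties.

(i) Each $Z_j$ spans $\mathbb R^V$ and is invariant under changing the sign of any one block. Any rational constants prescribed on the sets $Z_j$ are the values of a rational quadratic form.

(ii) $T^0=T_j$ on $Z_j$. On the cube, $q_*$ is integer valued and vanishes exactly on $\bigcup_j Z_j$.

Let $T$ be obtained by adding $Mq_*$ to the last component of $T^0$, with $M$ sufficiently large. Fix $j\ge1$ and put $\rho_i(z)=z_i\,\partial_i(\lambda_jT)(z)$. Then $\sum_i\rho_i=0$ on $Z_j$, and:

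(iii) If $\sum_ic_i\rho_i$ is constant on $Z_j$, then the numbers $c_i$ are all equal.

(iv) If $L_i$ and $\ell$ are linear forms with $\sum_i\rho_iL_i=\ell$ on $Z_j$, then $L_i=\kappa+2b_iz_i$ for a common linear form $\kappa$ and numbers $b_i$.

*Proof:* **The graph.** Join two residues modulo $13$ when they differ by $\pm1$ or $\pm5$. This graph has degree four and no triangles. The steps of length $5$ form an odd cycle through all vertices that avoids the edge $\{0,1\}$.

The non-neighbors of $0$ lie on the cycle $2,3,11,6,7$ and the path $3,4,9,10$. Thus the non-neighbors of any vertex form a connected graph with an odd cycle. On such a graph, $c_i+c_l=0$ for all edges implies $c=0$.

Each block will be a copy of this graph. Put $q_0(\xi)=\sum_{\text{edges}}\xi_i\xi_l$.

**The labels.** Give each $j\in\{0,\dots,J\}$ four labels. Call a set $I$ of labels *splitting* if, for every $j$, it contains some but not all of the labels of $j$. Encode a label $\pi$ by the vector $E^\pi$, indexed by the splitting sets, with $E^\pi_I=1$ if $\pi\in I$ and $E^\pi_I=0$ otherwise.

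For any two labels $\pi\ne\pi'$, there is a splitting set that contains neither and remains splitting when either or both are added. Hence $\sum_\pi m_\pi E^\pi$ has four coordinates of the form

$$a,\qquad a+m_\pi,\qquad a+m_{\pi'},\qquad a+m_\pi+m_{\pi'} .$$

This shows that the $E^\pi$ are linearly independent. They are also the only 0-1 vectors in their affine hull, since two nonzero coefficients would produce at least three distinct coordinates. So there is an affine function $\Psi$ with integer coefficients whose 0-1 zeros are exactly the $E^\pi$.

**The construction.** Take one *label block* for each splitting set and two *plain* blocks, and give all of these the sign $\epsilon_\alpha=+1$. Add an equal number of plain blocks with $\epsilon_\alpha=-1$. Write $z^\alpha$ for the variables of block $\alpha$, and put

$$E_I(z)=\tfrac14(z^I_0-z^I_1)^2,\qquad q_*(z)=\sum_\alpha\epsilon_\alpha q_0(z^\alpha)+M_0\Psi(E(z)).$$

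Here the constant term of $\Psi$ is multiplied by $z_*^2$, and the integer $M_0$ exceeds $26$ times the number of blocks. At a vertex, $q_*$ vanishes exactly when both of its terms do. Let $Z_j$ consist of the zeros at which $E(z)$ encodes a label of $j$.

By linear independence, any values on the sets $Z_j$ are taken by a linear combination of the forms $E_I$. Define $T^0$ in this way.

The set $Z_j$ projects onto the whole cube $\{\pm1\}^{13}$ of each block. Indeed, the labels of $j$ give both values of each $E_I$, and the first term of $q_*$ vanishes when plus and minus blocks are paired with equal values. Invariance under sign changes is clear, and spanning follows. This proves (i) and (ii).

On $Z_j$ we have $\sum\rho_i=2\lambda_jT_j=0$. On the cube,

$$\rho_i=\text{const}+\sum_{l\sim i}W_{il}z_iz_l .$$

The weight $W_{il}$ equals $\epsilon_\alpha M$, except on the edge $\{0,1\}$ of a label block. There it is $M(1-M_0\Psi_I/2)$ plus a constant, where $\Psi_I$ is an integer. So all weights are nonzero for large $M$.

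**A claim.** *Fix a block $\beta$ and $\xi\in\{\pm1\}^{13}$. If $\sum_{i\notin\beta}c_i\rho_i$ is constant on $\{z\in Z_j:z^\beta=\xi\}$, then the $c_i$ with $i\notin\beta$ are all equal.*

Restrict attention to one label of $j$ that is compatible with $\xi$. The exceptional edges then contribute constants, so

$$\sum_{\alpha\ne\beta}\epsilon_\alpha\sum_{\{i,l\}\subset\alpha}(c_i+c_l)z_iz_l \tag{3.2}$$

is constant, the inner sum being over edges.

Take a plus block $\alpha$ and a minus block $\alpha'$, both different from $\beta$. We may prescribe any $z^\alpha$ compatible with the label, and any $z^{\alpha'}$ with the same value of $q_0$. To complete $z$, pair the other blocks with equal values. If $\beta$ is a minus block, pair it with a plain plus block other than $\alpha$.

First let $\alpha$ be plain, and fix $z^\alpha$ with exactly one entry $-1$. Let $z^{\alpha'}$ run through all such vectors. Then (3.2) shows that $4c_i+\sum_{l\sim i}c_l$ is constant on $\alpha'$. This linear operator preserves constants. It is also invertible, since its quadratic form is $\sum_{\text{edges}}(c_i+c_l)^2$. Hence $c$ has a constant value $\bar c$ on $\alpha'$.

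Now let $\alpha$ be any plus block other than $\beta$, and vary $z^\alpha=z^{\alpha'}$ with $z^\alpha_0z^\alpha_1$ fixed. Since there are no triangles, the monomials of the remaining edges are distinct nonconstant characters of this half cube. So $c_i+c_l=2\bar c$ on those edges, and $c=\bar c$ on $\alpha$. This proves the claim. Applying it to two different blocks $\beta$ gives (iii).

**Proof of (iv).** Let $L_i^\beta$ and $\ell^\beta$ be the parts of $L_i$ and $\ell$ that involve $z^\beta$. The $\rho_i$ are even in $z^\beta$, so taking odd parts gives

$$\sum_i\rho_i(z)L_i^\beta(z^\beta)=\ell^\beta(z^\beta)\qquad\text{on }Z_j .$$

By the claim, $L_i^\beta$ is the same for all $i\notin\beta$. Since $\sum\rho_i=0$, we may subtract a common form $\kappa$ and assume that each $L_i$ involves only its own block. Write $L_i=\sum_kL_{ik}z_k$.

Then $\sum_{i\in\beta}\rho_iL_i$ is linear on the whole cube of $\beta$, so its cubic coefficients vanish. If $\{i,l\}$ is an edge between non-neighbors of $k$, this gives $L_{ik}+L_{lk}=0$. Hence $L_{ik}=0$ for distinct nonadjacent $i,k$.

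If $k$ and $l$ are distinct neighbors of $i$, we now get $L_{ik}/W_{ik}+L_{il}/W_{il}=0$. Since $i$ has more than two neighbors, these coefficients vanish too. Only the diagonal coefficients remain. ∎

We turn to $G$. Let

$$\hat h(y)=K(y)+\hat Ay+\hat c,\qquad y\in\mathbb R^N,$$

consist of $m\le N$ rational quadratic functions, where $K$ is the quadratic part and $K_1(y)=|y|^2$. Put

$$w=(y,\zeta)\in\mathbb R^{2N},\qquad H(w)=(K(y),\zeta_1^2,\dots,\zeta_N^2).$$

There is a row vector $\mu^0$ with $\mu^0H(w)=|w|^2$.

We treat linear coefficients as further variables. Let $a=(A,\phi,\psi)$ consist of an $(m+N)\times2N$ matrix, a row vector of length $2N$, and a scalar. Denote its entries by $a_\gamma$. The variables of $G$ are

$$u=(w,\omega,v),\qquad v=\big(v_0,(v_\gamma),(v'_\gamma)\big),$$

where $\omega$ and $v_0$ are scalars, and we set $a_\gamma=v_\gamma-v_0$. Define $G=(F,q)$ by

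$$F(u)=\big(H(w)+Aw,\ \omega^2,\ v_0^2,\ (v_\gamma^2),\ (v_\gamma'^{\,2})\big),$$

$$q(u)=\phi w+\psi\omega+q_1(v),\qquad q_1(v)=\sum_\gamma(v_\gamma+v_0)v'_\gamma .$$

This is a homogeneous quadratic map, and $F(u)=0$ only for $u=0$.

Let $e$ always denote the unit vector belonging to the row $\omega^2$. Write a right-hand side as $T=(T',T'')$, where $T''$ is the last entry. Its *filled fiber* is

$$\mathcal F(T)=\{u:F(u)+\theta e=T'\text{ for some }\theta\ge0\}.$$

This set is compact, since $\omega$ and $v$ are bounded on it and $\mu^0H=|w|^2$.

Given values $\bar a,\bar\omega,\beta,\beta_0$, we shall use right-hand sides of the form

$$T=\big(\beta,\ \bar\omega^2,\ \bar v_0^2,\ (\bar v_\gamma^2),\ (\bar v_\gamma'^{\,2}),\ \beta_0+q_1(\bar v)\big),\qquad \bar v_\gamma=\bar v_0+\bar a_\gamma . \tag{3.3}$$

**Lemma 3.2:** For $(\bar v_0,\bar v')$ in a nonempty open set, all entries of $\bar v$ are nonzero, and every $u\in\mathcal F(T)$ with $q(u)=T''$ has $v=\pm\bar v$. This remains true under small changes of all the data.

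*Proof:* Choose $\bar v_0$ so that $\bar v_0$, $\bar v_\gamma$ and $\bar v_\gamma+\bar v_0$ are all nonzero. On $\mathcal F(T)$, the vector $v$ differs from $\bar v$ only in the signs of its entries. For each choice of signs, $q_1(v)-q_1(\bar v)$ is a linear form in $\bar v'$. Its $\gamma$-th coefficient vanishes only if $v_0$, $v_\gamma$ and $v_\gamma'$ all keep their signs or all change them. So the form is nonzero unless $v=\pm\bar v$.

The quantity $|\phi w+\psi\omega-\beta_0|$ has a bound on $\mathcal F(T)$ that is independent of $\bar v'$ and locally uniform in the other data. Choose $\bar v'$, with nonzero entries, so that all the nonzero forms exceed this bound in absolute value. ∎

Call $(\bar u,\lambda,\sigma)$ a *probe* if:

- $DF(\bar u)$ is onto;
- $\lambda$ has last entry $1$ and $\lambda DG(\bar u)=0$;
- $\sigma=\pm1$, and every zero of $\sigma(q-q(\bar u))$ on $\mathcal F(G(\bar u))$ is a local minimum of that function on $\mathcal F(G(\bar u))$.

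**Lemma 3.3:** One can construct rational probes $(u_j,\lambda_j,\sigma_j)$, $1\le j\le J$, such that:

(i) $(u_1,\lambda_1)$ is a probe with either sign;

(ii) the $u_j$ span the space of $u$, and a linear map $L$ with $\lambda_jLu_j=0$ for all $j$ has the form $DG(b)$;

(iii) if $\sigma_j\lambda_jc\ge0$ for all $j$, then $c$ is a nonnegative multiple of $e$. In particular, the $\lambda_j$ span.

*Proof:* Choose $\mu,\bar A,\bar w,\bar\psi$ and $\bar\omega\ne0$, with $DH(\bar w)+\bar A$ onto. Set

$$\bar\phi=-\mu\,(DH(\bar w)+\bar A),\qquad \beta=H(\bar w)+\bar A\bar w,\qquad\beta_0=\bar\phi\bar w+\bar\psi\bar\omega .$$

Choose $\bar v$ by Lemma 3.2 and put $\bar u=(\bar w,\bar\omega,\bar v)$. Then $G(\bar u)$ is the vector (3.3), and $DF(\bar u)$ is onto.

Let $\mathcal L=\mu(H(w)+Aw)+q$, and let $t$ run through the scalar variables $\omega,v_0,v_\gamma,v'_\gamma$. The multiplier is given by

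$$\lambda c=\mu c_H-\sum_t\frac{\partial_t\mathcal L}{2t}\,c_t+c'', \tag{3.4}$$

evaluated at $\bar u$. Here $c_H$, $c_t$ and $c''$ are the entries of $c$ in the rows $H(w)+Aw$, $t^2$ and $q$. Explicitly,

$$\partial_\omega\mathcal L=\psi,\quad\partial_{v'_\gamma}\mathcal L=v_\gamma+v_0,\quad\partial_{v_\gamma}\mathcal L=v'_\gamma+\chi_\gamma,\quad\partial_{v_0}\mathcal L=\sum_\gamma(v'_\gamma-\chi_\gamma),$$

where each $\chi_\gamma$ is one of $\mu_iw_l$, $w_l$, $\omega$.

Since $G$ is even, the last condition for a probe need only be checked where $v=\bar v$. There the filled fiber and the function are

$$H(w)+\bar Aw=\beta,\quad|\omega|\le|\bar\omega|,\qquad q-q(\bar u)=\mu H(w-\bar w)+\bar\psi(\omega-\bar\omega). \tag{3.5}$$

**Probes for (ii).** If $\mu$ is near $\mu^0$ and $\bar\psi\bar\omega<0$, the function in (3.5) is nonnegative. This gives probes with $\sigma=1$ for an open set of parameters $(\mu,A,w,\psi,\omega,v_0,v')$, where we now drop the bars.

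The coordinates of $u$ are polynomials in these parameters. They are linearly independent, because among $w,\omega,v_0,v',A,\psi,\phi$ only $\phi_l$ contains the monomial $\mu_1A_{1l}$. So these points $u$ span.

Suppose $\lambda Lu=0$ for all rational parameters in the open set. Then (3.4) gives an identity of rational functions,

$$\mu L_Hu+L''u=\sum_t\frac{\partial_t\mathcal L}{2t}\,L_tu .$$

The denominators are distinct irreducible polynomials, each monic of degree one in one of the parameters $\omega,v_0,v'_\gamma$. No $t$ divides $\partial_t\mathcal L$, so $t$ divides $L_tu$. The parameter in question occurs in $L_tu$ at most linearly, with a constant coefficient. Hence $L_tu=2b_tt$.

Subtracting a map $DG(b)$, we may assume that all $L_t$ vanish. Then $\mu L_Hu+L''u=0$ identically. Of the coordinates $w,\omega,v_0,v',A,\psi,\phi$, only $\phi$ depends on $\mu$, and it does so linearly. We compare degrees in $\mu$.

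- Degree zero shows that $L''u=\phi b$ for some vector $b$.
- Degree two shows that $L_H$ does not involve $\phi$, since $\phi$ is arbitrary when $\mu\neq0$ and $A$ varies.
- Degree one then gives $L_Hu=(DH(w)+A)b$.

So $Lu$ is the derivative of $G$ at $u$ in the $w$-direction $b$. Since the conditions on $L$ are linear, finitely many rational probes give (ii). For each of these probes, $\lambda e=-\psi/(2\omega)>0$.

**Probes for (i) and (iii).** Take $\bar w=0$, $\bar\psi=0$ and $\bar\omega=1$, so that $\lambda e=0$. Let $\Pi y=(y_1,\dots,y_m)$. We use two families.

(a) Let $\bar Aw=-(\Pi y,\zeta)$, and let $\mu H$ be $0$ or $\zeta_l^2$. On the fiber, $\zeta_l\in\{0,1\}$. The function in (3.5) is locally constant, so both signs give probes. This provides (i).

(b) Let $\bar Aw=-(\Pi y,\zeta-y)$. On the fiber, $|y|^2=y_1$ and $y_l=\zeta_l(1-\zeta_l)$. Hence $|y|\le1$, then $|1-\zeta_l|\le2$, and finally $|y|\le2|\zeta|$. So $\mu H=\pm K_i(y)+M_1|\zeta|^2$ gives a probe with $\sigma=1$ for large $M_1$.

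Suppose $\sigma\lambda c\ge0$ for all rational probes in these families. By (a) with $\mu=0$, the expression (3.4) vanishes identically in $(v_0,v')$. The terms in $1/v'_\gamma$ give $c_{v'_\gamma}=0$. The terms in $v'_\gamma$ give

$$\frac{c_{v_\gamma}}{v_0+\bar a_\gamma}+\frac{c_{v_0}}{v_0}=0 .$$

Some $\bar a_\gamma$ is nonzero, so $c_{v_0}=0$. Then all $c_{v_\gamma}$ vanish, and so does $c''$. The rest of (a) shows that $c$ vanishes in the rows $\zeta_l^2$, and (b) then shows that it vanishes in the rows $K_i$.

Thus the vectors $\sigma\lambda$ positively span the hyperplane $\lambda e=0$, and finitely many of them already do so. Together with one probe for (ii), they give (iii).

Being a probe is a first-order property, as are (i)-(iii). A suitable rational list can therefore be found by enumeration. ∎

## 4. Stability Properties of $h$

We can now prove the principal result.

**Theorem 4.1:** There is an algorithm with the following input and output. The input is a rational polynomial system $\hat g\ge0$, $\hat h=0$ with a compact feasible set, $N$ unknowns and $m\le N$ equations. The output is a rational polynomial map $h:\mathbb R^n\to\mathbb R^p$ with $n-p=N-m$. Its last component has degree at most four, and the others are quadratic forms. Moreover:

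(i) The origin is the only real zero of $h$.

(ii) For each $2\le r\le\infty$, the system $h=0$ is $C^r$-stable if and only if the given system is. If the given system is $C^1$-unstable, so is $h=0$.

(iii) If a polynomial map destroys the given system, then $h$ has a polynomial perturbation $h(x,\varepsilon)$, $\varepsilon\in\mathbb R$, with no zero in the unit ball for all small $\varepsilon>0$.

*Proof:* By Lemma 2.3, we may assume that the system is $\hat h=0$, with $\hat h$ as in Section 3.

**The construction.** Take the probes of Lemma 3.3 and put $T_j=G(u_j)$. Then $2\lambda_jT_j=\lambda_jDG(u_j)u_j=0$. Define a rational vector $T_0$ by (3.3) and Lemma 3.2, using the data

$$\bar Aw=(\hat Ay,0),\quad\bar\phi=0,\quad\bar\psi=1,\quad\bar\omega=1,\quad\beta=(-\hat c,1,\dots,1),\quad\beta_0=0 .$$

The part of $\mathcal F(T_0)$ where $v=\bar v$ is described by

$$\hat h(y)=0,\quad\zeta_l=\pm1,\quad|\omega|\le1,\qquad\text{and there}\qquad q-T_0''=\omega. \tag{4.1}$$

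Apply Lemma 3.1. The sets $\mathcal F(T(z))$ do not depend on $M$. Choose $M$ so large that $|q-T''(z)|\ge1$ on $\mathcal F(T(z))$ for every vertex $z\notin\bigcup Z_j$.

Fix indices $i_1,i_2$ in different blocks. By Lemma 3.1(i), there is a rational quartic form $\Theta(z)$ with

$$\Theta=0\text{ on }Z_0,\qquad\Theta=z_{i_1}z_{i_2}\text{ on }Z_1,\qquad\Theta=\sigma_j\text{ on }Z_j\quad(j\ge2).$$

By compactness and the definition of a probe, there is a rational $\delta>0$ such that, for $j\ge1$ and $z\in Z_j$,

$$\Theta(z)\,(q-T_j'')\ \text{ takes no value in }(-\delta,0)\text{ on }\mathcal F(T_j). \tag{4.2}$$

We also require $\delta|\Theta|<1$ on the cube. All these choices are effective, by Tarski's theorem. Define

$$h(z,u)=\Big((z_i^2-z_*^2)_{i\ne*},\ \ F(u)-T'(z),\ \ (1+z_*^2)\big(q(u)-T''(z)\big)+\delta\,\Theta(z)\Big).$$

Counting variables and rows gives $n-p=N-m$. The quadratic part $Q$ of $h$ is (3.1).

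**The zeros of $h+s^2e$ for $s\ge0$.** If $z=0$ at such a zero, then $F(u)+s^2e=0$, which forces $s=0$ and $u=0$. Any other zero has the form $\tau(z,u)$, with $\tau>0$ and $z$ a vertex. It satisfies

$$F(u)+\frac{s^2}{\tau^2}\,e=T'(z),\qquad q(u)-T''(z)=-\frac{\delta\tau^2}{1+\tau^2}\,\Theta(z).$$

The first equation places $u$ in $\mathcal F(T(z))$. The choice of $M$ excludes $z\notin\bigcup Z_j$, and (4.2) excludes $z\in Z_j$ with $j\ge1$. So $z\in Z_0$. Lemma 3.2 and (4.1) then give $v=\pm\bar v$ and $\omega=0$, whence $\tau=s$. For $s=0$ this is impossible, which proves (i).

Write $x=(y,\eta)$, where $\eta=(z,\zeta,\omega,v)$. Let $\mathcal N$ be the finite set of those $\eta^*$ for which

$$z\in Z_0,\qquad\zeta\in\{\pm1\}^N,\qquad\omega=0,\qquad v=\pm\bar v .$$

Let $\epsilon=\pm1$ be the value of $\psi$ at $\eta^*$. Split $h+s^2e$ into the $m$ rows $h^1$ that contain $K(y)$ and the remaining rows $h^2_s$. For $s>0$, every zero has $\eta\in s\mathcal N$. For all $y$ and all $\eta^*\in\mathcal N$,

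$$h^1(y,s\eta^*)=s^2\,\hat h(\epsilon y/s),\qquad h_s^2(y,s\eta^*)=0. \tag{4.3}$$

The square matrix $D_\eta h^2_s(y,s\eta^*)$ is invertible. To see this, let $\dot\eta$ lie in its kernel. The cube rows make $\dot z$ proportional to $z$. Since $\omega=0$ and $\bar\omega=1$, the row $\omega^2$ gives $\dot z=0$. The rows for $v$ then give $\dot v=0$, the rows for $\zeta$ give $\dot\zeta=0$, and the last row gives $\dot\omega=0$.

Both (4.3) and this invertibility also hold with $Q$ in place of $h$.

**Instability passes from $\hat h$ to $h$.** Let $\hat h+\varphi$ be zero-free on $\mathbb R^N$. Recall that $\psi$ is a linear form in $v$, and put

$$h_{s,\varphi}=\big(h^1+s^2\varphi(\psi y/s^2),\ h^2_s\big).$$

Fix $s>0$. If $\varphi$ is small enough on a sufficiently large ball, any zero of $h_{s,\varphi}$ in the unit ball is close to a zero of $h+s^2e$. There the unchanged equations $h^2_s=0$ force $\eta=s\eta^*$, by (4.3) and local uniqueness. The other equations become $(\hat h+\varphi)(\epsilon y/s)=0$, which is impossible. So $h_{s,\varphi}$ has no zero in the unit ball.

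Suppose $\hat h=0$ is $C^r$-unstable, $r\ge1$. Choosing first $s$ and then $\varphi$ small, we obtain such maps arbitrarily $C^r$-close to $h$.

Suppose instead that the polynomial $\varphi_0$ destroys the system. For each $s>0$, the map $h_{s,t\varphi_0}$ has no zero in the unit ball for $0<t<t(s)$. The largest such $t(s)\le1$ is a positive semialgebraic function of $s$. We may therefore take $t=s^K$ for small $s$, with $K\ge2\deg\varphi_0$. The resulting map is polynomial in $(x,s)$ and equals $h$ at $s=0$. This proves (iii).

**Instability passes from $h$ to $\hat h$.** Let $h=0$ be $C^r$-unstable, $r\ge2$. If $DQ(b)=0$, the cube rows show that the $z$-part of $b$ vanishes. Then $F$ vanishes at the $u$-part of $b$, so $b=0$. Hence Lemma 2.5 applies and gives a limit $Q+L+c$. We show that $L=0$ and $c=e$.

Write a vector in the target space as $((c_i),c_G)$, with the convention $c_*=0$. For $j\ge1$ and $z\in Z_j$, put

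$$\Lambda c=\tfrac12\sum_i\rho_i(z)c_i+\lambda_jc_G .$$

Each of the four vectors $(\pm z,\pm u_j)$ is a test, with this same $\Lambda$ and with $\sigma=\Theta(z)$. Indeed, $DQ'$ is block triangular there, with surjective diagonal blocks. The equation $\Lambda DQ=0$ follows from $\sum\rho_i=0$ and $\lambda_jDG(u_j)=0$. Along the ray, $h'=0$ and $h_p=\delta\tau^4\Theta(z)$.

Applying (2.1) to all four vectors, we obtain

$$\Lambda L(z,0)=0,\qquad\Lambda L(0,u_j)=0\qquad(z\in Z_j,\ j\ge1). \tag{4.4}$$

Elements of $\mathcal D$ satisfy these equations, so we may subtract them from $L$.

By the first equation and Lemma 3.1(iv), such a subtraction makes the cube rows of $L(\cdot,0)$ vanish. Then $\lambda_jL_G(z,0)=0$ on $Z_j$. Each $Z_j$ spans and the $\lambda_j$ span, so $L(\cdot,0)=0$.

By the second equation and Lemma 3.1(iii), the cube rows of $L(0,u_j)$ vanish. Since the $u_j$ span, those rows vanish identically. What remains is $\lambda_jL_G(0,u_j)=0$ for all $j$, and Lemma 3.3(ii) gives $L_G(0,\cdot)=DG(b)$.

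The original $L$ therefore belongs to $\mathcal D$. Since $L\perp\mathcal D$, we have $L=0$.

The second part of (2.1) now gives $\Theta(z)\Lambda c\ge0$. On $Z_1$, changing the sign of the block containing $i_1$ reverses $\Theta$ and preserves $\Lambda$. So $\Lambda c=0$ on $Z_1$, and Lemma 3.1(iii) gives $c_i=c_*=0$ for all $i$. Hence $\sigma_j\lambda_jc_G\ge0$ for all $j$. Lemma 3.3(iii) and $|c|=1$ yield $c=e$.

Thus $Q+e$ is a $C^r$ limit, on compact sets, of zero-free maps. Choose $\eta^*\in\mathcal N$ with $\epsilon=1$, and apply variable reduction on $|y|\le2$ with $\eta(y)=\eta^*$. By (4.3) with $s=1$, the reduced map is $\hat h$. So $\hat h=0$ is $C^r$-unstable, and (ii) is proved. ∎

## 5. Continuity Properties of $f^*(\varepsilon)$

Theorem 4.1 transfers any global obstruction to a single point. We apply it to an obstruction built from the equations

$$\sum_{i<l}a^{(k)}_{il}\,n_in_l=b_k,\qquad k=1,\dots,k_0, \tag{5.1}$$

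with integer data. Whether (5.1) has an integer solution is undecidable. This is Lemma 2.1 of [5], a consequence of Matiyasevich's theorem.

**Lemma 5.1:** From (5.1) one can construct a rational polynomial system $\hat g\ge0$, $\hat h=0$ with a compact feasible set and fewer equations than unknowns, such that:

(i) if (5.1) is solvable, a polynomial map destroys the system;

(ii) if (5.1) is unsolvable, the system is $C^1$-stable.

*Proof:* For $\theta\in\mathbb R^5$, define a symmetric operator on $\Lambda^2\mathbb R^5$ by

$$B(\theta)\alpha=\star(\theta\wedge\alpha)-\alpha,$$

where $\star$ is the Hodge operator. For $|\theta|=1$, its kernel $\mathcal E_\theta$ is the three-dimensional space of self-dual forms on $\theta^\perp$. The unit sphere bundle of $\mathcal E$ is the twistor fibration $\mathbb{CP}^3\to S^4$ [2]. By the Gysin sequence, a generator $\iota$ of $H^4(S^4;\mathbb Z)$ pulls back to the square of a generator of $H^2(\mathbb{CP}^3;\mathbb Z)$.

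Let $X$ be a finite complex of dimension at most four. Maps $X\to S^4$ are classified by $H^4(X;\mathbb Z)$, and maps $X\to\mathbb{CP}^3$ by $H^2(X;\mathbb Z)$; see [13]. By homotopy lifting, for any $\gamma:X\to S^4$,

$$\gamma^*\mathcal E\text{ has a nowhere zero section}\iff\gamma^*\iota\text{ is the square of a class in }H^2(X;\mathbb Z). \tag{5.2}$$

Take a wedge of 2-spheres, one for each unknown $n_i$. For each $k$, attach a 4-cell along the sum of Whitehead products with coefficients $a^{(k)}_{il}$. The square of the class with coordinates $(n_i)$ takes the value $2\sum_{i<l} a^{(k)}_{il}n_in_l$ on the $k$-th cell. Choose $\gamma$ with $\gamma^*\iota=(2b_k)$. Then the conditions in (5.2) hold exactly when (5.1) is solvable.

We may take $X$ to be a simplicial complex of dimension at most four, and $\gamma$ a simplicial map to the boundary of the cross-polytope in $\mathbb R^5$. Since simplicial cohomology is computable, a pair with these cohomological data can be found by enumeration. Realize $X$ on the unit vectors of $\mathbb R^D$. Then $\gamma(\xi)=\Gamma\xi/|\Gamma\xi|$ for a linear map $\Gamma$.

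Let $U$ consist of the points at distance less than $1/(2D)$ from $X$ in the maximum norm. For $\xi\in U$, normalize the numbers $\max\{\xi_i-1/(2D),0\}$ to have sum one. This defines a continuous semialgebraic map $\varrho:U\to X$ that sends each simplex into itself. The bounded open set

$$W=\{(\xi,\theta,\alpha):\xi\in U,\ \theta\cdot\Gamma\varrho(\xi)>0,\ |\theta|<2,\ |\alpha|<1\}$$

contains the compact set $\Sigma=\{(\xi,\gamma(\xi),0):\xi\in X\}$.

There is a rational polynomial $\hat g$ that is positive on $\Sigma$ and negative outside $W$. To obtain one, let $W$ lie in the ball of radius $\rho/2$, approximate a separating function on the ball of radius $2\rho$, and subtract a high power of $|(\xi,\theta,\alpha)|^2/\rho^2$. Such a polynomial can be found by enumeration and Tarski's theorem. Put

$$\hat h=(\hat h^1,\hat h^2)=\big(|\theta|^2-1,\ B(\theta)\alpha\big).$$

These are $11$ equations in $D+15$ unknowns.

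(i) On the compact set $\{\hat g\ge0,\ |\theta|=1\}$, the map $\theta$ is homotopic to $\gamma\circ\varrho$. If (5.1) is solvable, there is therefore a continuous unit vector field with values in $\mathcal E_\theta$ on this set. Let $\varphi$ be a polynomial map whose inner product with this field is positive. The range of $B(\theta)$ is orthogonal to $\mathcal E_\theta$, so $B(\theta)\alpha+\varepsilon\varphi\ne0$ there for all $\varepsilon>0$. Thus $(0,\varphi)$ destroys the system.

(ii) Suppose infeasible systems $(\hat g_\nu,\hat h_\nu)$ converge to $(\hat g,\hat h)$ in $C^1$. For $\xi\in X$, let $\theta=\gamma(\xi)$ and let $\Pi_\theta$ be the orthogonal projection on $\mathcal E_\theta$. Consider the equations in $(\tau,\alpha)$

$$\hat h_\nu^1=0,\qquad(I-\Pi_\theta)\hat h_\nu^2+\Pi_\theta\alpha=0,$$

with $\hat h_\nu$ evaluated at $(\xi,(1+\tau)\theta,\alpha)$. The limiting equations hold at $(0,0)$. Their derivative there is $(\tau,\alpha)\mapsto(2\tau,B(\theta)\alpha+\Pi_\theta\alpha)$, which is invertible.

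Since $X$ is compact, for large $\nu$ there is a small solution depending continuously on $\xi$. At this solution $\hat g_\nu>0$, $\hat h^1_\nu=0$ and $\hat h^2_\nu\in\mathcal E_\theta$. Infeasibility gives $\hat h_\nu^2\ne0$. We have found a nowhere zero section of $\gamma^*\mathcal E$, so (5.1) is solvable. ∎

**Theorem 5.2:** From (5.1) one can construct an integer polynomial map $h$ of degree at most four, whose only real zero is the origin, such that:

(i) if (5.1) is unsolvable, the optimal value of $P_h(\varepsilon)$ is continuous at $0$ for every perturbation of class $C^2$;

(ii) if (5.1) is solvable, there is a one-parameter polynomial perturbation with $f^*(\varepsilon)=+\infty$ for all small $\varepsilon>0$.

Consequently, no algorithm decides whether such a program, in an arbitrary number of variables, has a continuous optimal value under all polynomial perturbations. The same holds for analytic perturbations, and for perturbations of class $C^r$ for each $2\le r\le\infty$.

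*Proof:* Apply Theorem 4.1 to the system of Lemma 5.1 and clear denominators. A $C^1$-stable system is $C^2$-stable, so (i) follows from Theorem 4.1(ii) and Lemma 2.2. Part (ii) follows from Theorem 4.1(iii). Each of the listed classes contains the polynomial perturbations and is contained in the class $C^2$. ∎

Call a condition on integer polynomial maps *verifiable* if some algorithm halts exactly on the maps that satisfy it. MFCQ at the origin is verifiable. So is any condition that amounts to the existence of a finite checkable certificate, whatever derivatives or topological invariants the certificate uses.

**Corollary 5.3:** Suppose a verifiable condition guarantees that the optimal value of $P_h(\varepsilon)$ is continuous at $0$ under all polynomial perturbations. Then it fails for infinitely many maps $h$ of degree at most four, each with a single zero, whose optimal value is continuous at $0$ under all perturbations of class $C^2$. In particular, for each class in Theorem 5.2 there is no weakest verifiable sufficient condition.

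*Proof:* If there were only finitely many such maps, we could add them to the condition. By Theorem 5.2, the unsolvable systems (5.1) could then be enumerated. The solvable ones can also be enumerated, so solvability would be decidable. Finally, adding any one of the missed maps gives a strictly weaker verifiable condition that is still sufficient. ∎

## 6. Concluding Remarks, an Example, and Extensions

MFCQ serves equally for all orders of smoothness from one upward. An exact condition cannot do so, as the following example shows.

Fix an integer $r\ge2$, identify $\mathbb R^2$ with $\mathbb C$, and put

$$\hat h(y)=(|y|^2-1)^r\,k(y),\qquad k(y)=(y-1)^{r+1}(\bar y+1)^{r+1}.$$

The zero set of $\hat h$ is the unit circle.

*The system is $C^r$-stable.* On the boundary of the right half of the disc $|y|\le2$, the function $k$ has winding number $r+1$. Let $\tilde h$ be $C^r$-close to $\hat h$ and nonzero on this boundary. By Rolle's theorem, the real part of $\tilde h/k$ has at most $r$ zeros on the boundary near each of $\pm i$, and it has none elsewhere on the boundary. So the winding number of $\tilde h/k$ is at most $r$ in absolute value. That of $\tilde h$ is therefore nonzero, and $\tilde h$ has a zero.

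*The system is $C^{r-1}$-unstable.* Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to zero on $[-1,1]$ and to one outside $[-2,2]$. Put $\chi_\delta(y)=\chi((|y|-1)/\delta)$. Since $\hat h$ vanishes to order $r$ on the circle, $\chi_\delta\hat h\to\hat h$ in $C^{r-1}$ as $\delta\to0$.

The winding number of $\hat h$ is zero on every circle $|y|=\rho\ne1$. So there is a smooth zero-free map $k_\delta$ that equals $\hat h$ where $\big||y|-1\big|\ge\delta$. For $t>0$, the map

$$\chi_\delta\hat h+t(1-\chi_\delta)k_\delta$$

is zero-free, and it tends smoothly to $\chi_\delta\hat h$ as $t\to0$.

Theorem 4.1 and Lemma 2.2 now give the following.

**Corollary 6.1:** For each integer $r\ge2$, there is a program $P_h$ with one feasible point, equations of degree at most four, and as many equations as unknowns, whose optimal value is continuous at $0$ under every perturbation of class $C^r$ but not under every perturbation of class $C^{r-1}$.

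Thus, although all derivatives of these constraints beyond the fourth vanish, the order of smoothness at which their stability changes can be arbitrarily high.

The construction increases the number of variables greatly, and the programs in Theorem 5.2 have more unknowns than equations. We have not settled decidability for a fixed number of variables or for square systems. For square systems and $r\ge2$, Theorem 4.1 shows that the question for one feasible point is equivalent to the question for an arbitrary compact feasible set.
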